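# ALGEBRAIC SIV: LEARNING SPARSE CAUSAL EFFECTS IN NONLINEAR FACTOR MODELS WITH GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a sparse causal effect can be learned when a fixed number $p$ of treatments depends nonlinearly on a $q$-dimensional unobserved confounder. We assume independent Gaussian treatment noise, additive confounding, and moment bounds. Linear synthetic instruments (SIVs) need not exist in this model. We show that every polynomial equation satisfied by the factor component of the treatments yields exact instruments. Suppose the factor map is a loading matrix applied to semialgebraic features, as in any ReLU network or polynomial model, that $p\ge 2q+3$, and that $s<p-q$ treatments are active. For almost every loading matrix, we recover the active set and estimate a $\beta$-Hölder response on a cube, up to a constant, at the randomized-experiment rate $n^{-\beta/(2\beta+s)}$. The factor map, confounder law, and noise variances are unknown. Smoothness cannot replace the algebraic structure. For a residual set of analytic factor maps on a cube, with latent density bounded below, a single linear effect is identified but cannot be estimated at any polynomial rate, even when the map is known. For bounded models with $\alpha$-Hölder factor geometry, known support, and known noise variances, the minimax rate is $(\log\log n/\log n)^\alpha$.

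## 1 Introduction

Observational studies often record many treatments that share an unmeasured cause. Regression then mixes the effects of the treatments with the effect of that cause. Nonparametric instrumental variable methods can separate the two, but they require external instruments and the solution of an ill-posed inverse problem (Newey & Powell, 2003).

Wang & Blei (2019) proposed using the dependence among treatments instead, through a possibly nonlinear factor model. Such a model does not identify causal effects by itself (D'Amour, 2019). Sparsity can supply the missing information. Miao et al. (2023) identify unrestricted outcome models when fewer than half of the confounded treatments are active, under completeness and identifiability of the factor model. Tang et al. (2026) construct synthetic instruments by projecting out a linear loading space. Anonymous (2026), our starting point, extends that construction to nonparametric responses with fewer than $p-q$ active treatments. Its identification conditions are verified for linear Gaussian factor models. Its estimation rate uses source and curvature conditions and is slower than the regression rate.

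The projection requires the factor component to lie in a proper affine subspace. A single confounder acting nonlinearly can remove every linear instrument. Guarantees for general nonlinear factor confounding let the number of proxies diverge (Feng, 2020), and deconfounding methods for nonlinear outcomes also rely on high dimension (Scheidegger et al., 2025; Wang & Shah, 2025). In fixed dimension, Saha et al. (2026) treat categorical confounders with parametric outcome models. This leaves two questions. Do synthetic instruments exist for nonlinear factor maps? What does unmeasured confounding then cost in estimation accuracy?

We address both questions for Gaussian treatment noise and additive confounding, under moment bounds. Our contributions are:

(1) **Identification.** Polynomial relations among the factor components give a test for inactive treatments and an explicit formula for the response. For semialgebraic features, $p\ge2q+3$, and $s<p-q$, the required conditions hold for almost every loading matrix, whatever the confounder law (Theorem 1 and Corollary 1).

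(2) **Estimation.** Under the same conditions, an estimator based on singular value decompositions and smoothing recovers the active set and attains the unconfounded rate for Hölder responses on a cube. It needs no completeness, source, or curvature assumption (Theorem 2).

(3) **Statistical limits.** On a latent cube with density bounded below, the analytic factor maps that allow root-$n$ estimation of a linear effect are dense, while those that allow no polynomial rate are residual (Theorem 3). For bounded Hölder geometry with known support and noise variances, we determine the minimax rate (Theorem 4).

Several ingredients are classical. Moment functions with mean zero given a latent variable underlie functional differencing (Bonhomme, 2012), and Chamberlain (2010) showed in panel models that root-$n$ estimability can be exceptional. Hermite corrections are standard in measurement error models (Stefanski, 1989) and in fitting algebraic hypersurfaces (Usevich & Markovsky, 2016). Our inactive treatments act as proxies in the sense of Miao et al. (2018), and our response formula uses the calculation behind Tweedie's formula (Efron, 2011). The lower bounds use moment matching for Gaussian mixtures (Wu & Yang, 2020).

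## 2 Problem Setup and Preliminaries

### 2.1 Structural model and nonlinear factor model

We observe $n$ independent copies of $(X,Y)$, where

$$X=V+\epsilon,\qquad V=f(U),\qquad Y=h_0(X)+u_0. \tag{1}$$

Here $U\in\mathbb R^q$ is unobserved, $q\ge1$, and $V\in\mathbb R^p$ is the *factor component*. Causal contrasts are $h_0(x)-h_0(x')$, so we regard $h_0$ as defined up to an additive constant.

**Assumption 1** (Gaussian noise and additive confounding)**.** The noise $\epsilon\sim N(0,D)$ is independent of $U$, with $D=\operatorname{diag}(d_1,\dots,d_p)$ positive definite, and

$$E(u_0\mid U,\epsilon)=E(u_0\mid U).$$

The vector $V$ has moments of all orders. For some $L$, $|h_0(x)|\le L(1+\|x\|)^L$ and $E(u_0^2\mid V,\epsilon)\le L(1+\|V\|+\|\epsilon\|)^L$.

It follows that $E(u_0\mid V,\epsilon)=g(V)$ for a function $g$ of polynomial growth. We do not assume that $g$ is smooth.

Let $\mathcal N_0$ be the subspace of directions $e$ such that $h_0(\cdot+te)=h_0$ almost everywhere for every real $t$. The active set is $S_0=\{j:e_j\notin\mathcal N_0\}$, and $s=|S_0|$.

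**The restriction on the disturbance.** After centering, our restriction is the sufficient decomposition in Appendix A.1 of Anonymous (2026). It is stronger than that paper's general restriction $E(u_0\mid\epsilon)=0$.

The weaker restriction cannot accommodate arbitrary confounder laws. If $V_j$ is bounded and nondegenerate, Hadamard's factorization theorem gives a complex $\zeta$ with $Ee^{\zeta V_j}=0$. Then $\operatorname{Re}e^{\zeta X_j}$ is square integrable and has mean zero given $\epsilon$, so it can be moved between $h_0$ and $u_0$. For equiprobable $V_j=\pm1$, this function is $\cos(\pi X_j/2)$. This is the familiar incompleteness of location families (Mattner, 1993).

### 2.2 Hermite transforms

For a polynomial $P$, define the polynomial

$$\widetilde P(x)=P(\partial_\lambda)\exp(\lambda^Tx-\lambda^TD\lambda/2)\big|_{\lambda=0}.$$

It involves the same coordinates as $P$ and satisfies $E\{\widetilde P(X)\mid V\}=P(V)$. For example, the transform of $v_j^2$ is $x_j^2-d_j$. Once $D$ is known, every moment of $V$ is therefore an observable expectation.

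We write $\phi$ and $\phi_S$ for the densities of $\epsilon$ and $\epsilon_S$, and $\mathbb P_n$ for a sample mean. Multi-indices are denoted by $\gamma$. Constants $c,C$ may change between lines.

## 3 Nonparametric Identification via Polynomial Relations

### 3.1 Synthetic instruments from algebraic geometry

Call a polynomial $P$ a *relation* if $P(V)=0$ almost surely. For $t\in\mathbb R^p$, put

$$w_{P,t}(x)=e^{it^Tx}\,\widetilde P(x-iDt),\qquad \Psi_P(t)=E\{Yw_{P,t}(X)\}. \tag{2}$$

Lemma 1 in Appendix A gives

$$E\{w_{P,t}(X)\mid U\}=e^{it^TV-t^TDt/2}P(V).$$

Every relation thus yields a family of exact instruments: $E\{u_0w_{P,t}(X)\}=0$. Linear relations with $t=0$ give the coordinates of the linear synthetic instrument.

### 3.2 An explicit formula for the response

Let $S\supseteq S_0$ and $N=S^c$, and let $\pi_1$ be the density of $X_S$. For a scalar or vector polynomial $\omega$ in $v_N$, define

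$$\pi_\omega(x)=E\{\widetilde\omega(X_N)\mid X_S=x\}\,\pi_1(x),\qquad y_\omega(x)=E\{Y\widetilde\omega(X_N)\mid X_S=x\}\,\pi_1(x).$$

**Proposition 1** (Response formula)**.** *Under Assumption 1, suppose polynomials $Q$ and $R$ satisfy*

$$Q(V_N)V_S=R(V_N)\quad\text{and}\quad Q(V_N)\ge0\quad\text{almost surely},\qquad EQ(V_N)>0. \tag{3}$$

*Then $\pi_Q>0$, and almost everywhere*

$$h_0=\frac{y_Q}{\pi_Q}-G,\qquad \nabla G=F:=D_S^{-1}\,\frac{y_R\pi_Q-y_Q\pi_R}{\pi_Q^2}, \tag{4}$$

*for a smooth function $G$.*

The ratio $y_Q/\pi_Q$ is a weighted regression, and $G$ is its confounding bias. The gradient of this bias is observable. Recovering $h_0$ therefore requires only regressions on $X_S$ and one integration, which is a stable operation.

**A three-treatment example.** Let $U$ be standard normal, $V=(U,U^2,U^3)$, and $S=\{1\}$. No nonzero linear combination of the treatments is independent of $U$. However, $V_2V_1=V_3$, so $X_1X_2-X_3$ is an instrument. With $Q=v_2$, $R=v_3$, and $E_x=E(\cdot\mid X_1=x)$, formula (4) reads

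$$h_0(x)=\frac{E_x(YX_2)}{E_x(X_2)}-G(x),\qquad G'(x)=\frac{E_x(YX_3)E_x(X_2)-E_x(YX_2)E_x(X_3)}{d_1\{E_x(X_2)\}^2}.$$

### 3.3 Unknown geometry and unknown active treatments

A *block* is a set of $q+1$ coordinates. A coordinate set $B$ *determines* $V$ if $V$ is almost surely a measurable function of $V_B$. It does so *rationally* if, in addition, $Q_B(V_B)V=R_B(V_B)$ almost surely for polynomials $Q_B,R_B$ with $\Pr\{Q_B(V_B)\ne0\}>0$.

**Assumption 2** (Algebraic factor geometry)**.** Every block carries a nonzero relation in its coordinates. For some $r\in\{q,q+1\}$ with $p\ge2r+1$, every set of $r$ coordinates determines $V$ rationally.

For a block $A$, let $k_A$ be the least degree of a nonzero relation in $v_A$. Let $\mathcal P_A$ be the space of relations in $v_A$ of degree at most $k_A$, and put

$$\mathcal L_A=\operatorname{span}\{\nabla P(v):P\in\mathcal P_A,\ v\in\mathbb R^p\}\subseteq\mathbb R^A.$$

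**Assumption 3** (Sparsity and no aliasing)**.** We have $s<p-q$, and $D\mathcal L_A\not\subseteq\mathcal N_0$ for every block $A$ that meets $S_0$.

In a nondegenerate linear factor model with loadings in general position, $\mathcal L_A$ is a line, and the second requirement is condition (P3) of Anonymous (2026). In a curved model, $\mathcal L_A$ can equal $\mathbb R^A$ for every block. The requirement then holds for every response.

**Theorem 1** (Algebraic synthetic-IV identification)**.** *Under Assumptions 1–3, a block $A$ is disjoint from $S_0$ if and only if $\Psi_P\equiv0$ for every $P\in\mathcal P_A$.*

*Moreover, suppose another model satisfies Assumptions 1 and 2 with the same $q,r$, has fewer than $p-q$ active treatments, and gives the same law of $(X,Y)$. Then it has the same $D$, and its response equals $h_0$ almost everywhere up to a constant.*

**Which factor models satisfy the conditions?** A map is semialgebraic if its graph is a finite union of sets defined by finitely many polynomial equalities and inequalities. Examples include polynomials, splines, and ReLU networks of any width and depth.

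**Corollary 1** (Almost every loading matrix)**.** *Let $f(u)=\Lambda\sigma(u)$, where $\sigma:\mathbb R^q\to\mathbb R^m$ is semialgebraic. Fix $\sigma$, an arbitrary law of $U$, a positive diagonal $D$, and $h_0$ with $s<p-q$.*

*(a) If $p\ge2q+3$, Assumptions 2 and 3 hold with $r=q+1$ for Lebesgue-almost every $\Lambda\in\mathbb R^{p\times m}$.*

*(b) If $\sigma(u)=u$, the same holds with $r=q$ whenever $p\ge2q+1$.*

*(c) Suppose $U$ has a density and $\sigma$ lists all monomials up to some degree at least two. Then the exceptional set in (a) can be chosen independently of $h_0$ and $D$.*

*In each case, Theorem 1 applies under Assumption 1.*

For a ReLU network, part (a) allows arbitrary hidden weights and almost every output layer. Since the law of $U$ may be degenerate, $q$ need only be an upper bound on the latent dimension.

## 4 Algebraic Synthetic-IV Method

### 4.1 Estimating the relations

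Relations of a given degree form the kernel of a moment matrix of $V$. We estimate such kernels by thresholding. The *numerical kernel* of an estimated linear map is the span of its right singular vectors with singular value at most $n^{-1/4}$. Polynomials are represented by their monomial coefficients. Functions of $t$ are normed in $L_2$ of the standard normal law, viewed as a real Hilbert space.

### 4.2 Estimating the response

Fix a cube $\mathcal C\subset\mathbb R^p$, with projections $\mathcal C_S$. Given $S$, take a bounded kernel $\kappa$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lfloor\beta\rfloor$. Set $\eta=n^{-1/(2\beta+|S|)}$ and $\kappa_\eta=\eta^{-|S|}\kappa(\cdot/\eta)$. Define

$$
\begin{aligned}
\widehat y_\omega(x)&=\mathbb P_n\{Y\widetilde\omega(X_N)\kappa_\eta(x-X_S)\},\\
\widehat\pi_\omega(x)&=(2\pi)^{-|S|}\int_{\|t\|\le\log n}\mathbb P_n\{\widetilde\omega(X_N)e^{it^T(X_S-x)}\}\,dt.
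\end{aligned}\tag{5}
$$

Let $\widehat F$ be the plug-in version of $F$ in (4). Let $\widehat G$ minimize $\|\nabla G-\widehat F\|_{L_2(\mathcal C_S)}$ over mean-zero functions in the Sobolev space $H^1(\mathcal C_S)$.

**Algorithm 1** Algebraic SIV

Require: Data, integers $q,r$, smoothness $\beta$, and cube $\mathcal C$.

1. Estimate each $d_j$ by the sample version of Lemma 3, using the numerical kernel and the least degree at which the denominator exceeds $n^{-1/4}$. Use $\widehat D$ in all later formulas, and estimate moments of $V$ by sample means of Hermite transforms.
2. For each block $A$, find the least degree at which the estimated moment matrix of $V_A$ has a nonzero numerical kernel. Accept $A$ if the sample version of $P\mapsto\Psi_P$ has norm at most $n^{-1/4}$ on that kernel.
3. Let $N$ be the union of the accepted blocks, and set $\widehat S=S=N^c$.
4. For increasing degrees, estimate the matrix of the quadratic form $E\|Q(V_N)V_S-R(V_N)\|^2$. From an orthonormal basis $(Q_l,R_l)$ of its numerical kernel, form $Q=\sum_lQ_l^2$ and $R=\sum_lQ_lR_l$. Stop when the estimate of $EQ(V_N)$ exceeds $n^{-1/4}$.
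5. Return $\widehat h=\widehat y_Q/\widehat\pi_Q-\widehat G$.

Return zero if a search passes degree $n$ or a step is undefined. All steps use the same sample.

### 4.3 Statistical guarantee

We measure error by $\|h\|_\circ=\min_{c\in\mathbb R}\|h-c\|_{L_2(\mathcal C)}$.

**Theorem 2** (Unconfounded rate for Algebraic SIV)**.** *Suppose Assumptions 1–3 hold, $s\ge1$, and $h_0$ has $C^\beta$ norm at most $L$ on the unit neighborhood of $\mathcal C$, for some $\beta>0$. For each fixed such model,*

$$\Pr(\widehat S=S_0)\to1,\qquad \|\widehat h-h_0\|_\circ=O_p\big(n^{-\beta/(2\beta+s)}\big).$$

*If $S_0$ is supplied, the error bound is uniform over all outcome models with the same $L$ and $\beta$, for fixed $D$ and law of $V$. If $h_0(x)=\theta^Tx_{S_0}$, then*

$$\widehat\theta=\widehat D_S^{-1}\,\frac{\mathbb P_n[Y\{\widetilde Q(X_N)X_S-\widetilde R(X_N)\}]}{\mathbb P_n\widetilde Q(X_N)}=\theta+O_p(n^{-1/2}).$$

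The exponent $\beta/(2\beta+s)$ is minimax optimal for regression on $s$ known variables without confounding (Stone, 1982). The constants depend on the factor geometry. The next section shows that this dependence cannot be removed.

## 5 Statistical Limits for Smooth Factor Maps

Smooth maps can be approximated by polynomials, so one might expect Theorem 2 to extend to them with a small loss. This fails even for one linear effect and a known factor model.

### 5.1 Generic analytic maps

Fix $p\ge2q+3$, a positive diagonal $D$, and a law of $U$ on $[-1,1]^q$ whose density is bounded away from zero. For a continuous $f$, consider all models satisfying Assumption 1 with

$$Y=\theta X_1+u_0,\qquad |\theta|\le1,\qquad |u_0|\le2.$$

Let $\mathcal R_n(f)=\inf_{\widehat\theta}\sup E|\widehat\theta-\theta|$. The estimator may depend on $f$, $D$, and the law of $U$.

Let $\mathcal F$ be either of two Banach spaces of maps $[-1,1]^q\to\mathbb R^p$. The first is $C^j$, for an integer $j\ge0$. The second consists of the analytic maps $f(u)=\sum_\gamma f_\gamma u^\gamma$ with finite norm $\sum_\gamma\|f_\gamma\|\rho^{|\gamma|}$, for a fixed $\rho>1$. A set is *residual* if it contains a countable intersection of dense open sets.

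**Theorem 3** (Identification without a polynomial rate)**.** *In this setting:*

*(a) For a dense set of $f\in\mathcal F$, $\mathcal R_n(f)=O(n^{-1/2})$.*

*(b) For a residual set of $f\in\mathcal F$, the slope $\theta$ is identified, but*

$$\limsup_{n\to\infty}n^{\varepsilon}\mathcal R_n(f)=\infty\qquad\text{for every }\varepsilon>0.$$

*For the maps in (b), no square-integrable $w(X)$ satisfies both $E\{w(X)\mid U\}=0$ and $E\{w(X)X_1\}\ne0$.*

Thus a generic analytic factor model, in the sense of Baire category, has no synthetic instrument for the slope.

### 5.2 The minimax rate for Hölder geometry

Fix $\alpha,\beta>0$, a known $D$, and a known nonempty set $S$ whose complement $N$ has at least two elements. Let $\mathcal M_\alpha$ consist of the models satisfying Assumption 1 in which $h_0$ depends only on $x_S$ and

$$V\in[-1,1]^p,\quad V_S=\varphi(V_N),\quad \|\varphi\|_{C^\alpha([-1,1]^N)}\le1,\quad \|h_0\|_{C^\beta(\mathbb R^S)}\le1,\quad |u_0|\le2.$$

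The map $\varphi$ and the law of $V_N$ are unknown.

**Theorem 4** (Minimax rate)**.** *For this class,*

$$\inf_{\widehat h}\sup_{\mathcal M_\alpha}E\|\widehat h-h_0\|_\circ\asymp\Big(\frac{\log\log n}{\log n}\Big)^{\alpha}.$$

*The lower bound already holds with a scalar confounder.*

Logarithmic rates are familiar from regression with Gaussian measurement error (Fan & Truong, 1993). Here the treatments are observed exactly, and the exponent does not involve the smoothness of the response.

## 6 Conclusion

With Gaussian treatment noise and additive confounding, polynomial relations play the role that the loading space plays in linear SIV. Under Assumptions 1–3, they identify a sparse response and allow estimation at the unconfounded rate. Analyticity of the factor map does not guarantee any polynomial rate. Our results do not classify every individual factor map, and they do not cover unknown non-Gaussian noise or treatment–confounder interactions.

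## Reproducibility Statement

The results are theoretical, and no experiments are reported. Appendices A–D contain the proofs.

## A Identification Lemmas and Proof of Theorem 1

Assumption 1 holds throughout this appendix. We repeatedly use the following consequence of Fourier uniqueness. If $B$ determines $V$ and $\Xi(V)$ is integrable, then

$$E\{\Xi(V)e^{it^TV_B}\}=0\ \text{ for all }t\quad\Longrightarrow\quad\Xi(V)=0\ \text{ almost surely}. \tag{6}$$

Indeed, the hypothesis gives $E\{\Xi(V)\mid V_B\}=0$, and $\Xi(V)$ is a function of $V_B$.

### A.1 The instrument identity

For $h$ of polynomial growth, put $H(z)=\int h(x)\phi(x-z)\,dx$ for $z\in\mathbb C^p$. This function is entire. For fixed $\operatorname{Im}z$, each of its derivatives grows at most polynomially in $\operatorname{Re}z$.

**Lemma 1.** *For every polynomial $P$,*

$$E\{h(X)w_{P,t}(X)\mid V=v\}=e^{it^Tv-t^TDt/2}\sum_\gamma\frac{d^\gamma}{\gamma!}\,\partial^\gamma P(v)\,\partial^\gamma H(v+iDt).$$

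*Proof.* Put $\zeta=\lambda+it$. By the definition of $\widetilde P$,

$$w_{P,t}(x)=e^{-t^TDt/2}\,P(\partial_\lambda)\exp(\zeta^Tx-\zeta^TD\zeta/2)\big|_{\lambda=0}.$$

Completing the square gives

$$\exp(\zeta^Tx-\zeta^TD\zeta/2)\,\phi(x-v)=e^{\zeta^Tv}\phi(x-v-D\zeta).$$

Integrating against $h$ gives $e^{\zeta^Tv}H(v+D\zeta)$. Apply $P(\partial_\lambda)$ and Leibniz's rule. Gaussian decay justifies differentiation under the integral. □

Taking $h=1$ proves the identities in Sections 2.2 and 3.1. Write $H_0$ for the smoothing of $h_0$. If $P$ is a relation, the disturbance and the term $\gamma=0$ both drop out:

$$\Psi_P(t)=e^{-t^TDt/2}\,E\Big[e^{it^TV}\sum_{\gamma\ne0}\frac{d^\gamma}{\gamma!}\,\partial^\gamma P(V)\,\partial^\gamma H_0(V+iDt)\Big]. \tag{7}$$

### A.2 The response formula

We prove a version that also allows approximate relations.

**Lemma 2.** *Let $S\supseteq S_0$, and let $Q,R$ be polynomials in $v_N$ with $Q(V_N)\ge0$ and $EQ(V_N)>0$. Put $b_\omega(x)=E\{g(V)\omega(V_N)\phi_S(x-V_S)\}$ and $G=b_Q/\pi_Q$. Then $h_0=y_Q/\pi_Q-G$, and the field $F$ defined in (4) satisfies*

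$$D_S(F-\nabla G)(x)=\frac{E[\{g(V)-G(x)\}\{R(V_N)-Q(V_N)V_S\}\phi_S(x-V_S)]}{\pi_Q(x)}. \tag{8}$$

*Proof.* Given $V$, the vectors $X_S$ and $X_N$ are independent. Also $E(Y\mid V,\epsilon)=h_0(X_S)+g(V)$. Hence

$$\pi_\omega(x)=E\{\omega(V_N)\phi_S(x-V_S)\},\qquad y_\omega=h_0\pi_\omega+b_\omega. \tag{9}$$

Thus $\pi_Q>0$, and the first claim follows. The terms containing $h_0$ cancel in $F$, leaving

$$D_SF=(b_R-G\pi_R)/\pi_Q=E[\{g(V)-G\}R(V_N)\phi_S(x-V_S)]/\pi_Q.$$

Next, $D_S\nabla_x\phi_S(x-v)=(v-x)\phi_S(x-v)$ and $b_Q-G\pi_Q=0$. The quotient rule therefore gives

$$D_S\nabla G=E[\{g(V)-G\}Q(V_N)V_S\,\phi_S(x-V_S)]/\pi_Q.$$

Subtracting proves (8). □

Under (3), the right side of (8) vanishes. This proves Proposition 1.

### A.3 The noise variances

The next argument is a nonlinear analogue of the row-deletion argument of Anderson & Rubin (1956). Fix $j$ and disjoint sets $B,B'$ of size $r$ that exclude $j$. For a pair $c=(c_0,c_1)$ of polynomials in $x_B$ of degree at most $k$, put $Z_c=c_1(X_B)X_j-c_0(X_B)$. Define three observable linear maps by

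$$(\mathcal T_0c)(t)=E(Z_ce^{it^TX_{B'}}),\quad(\mathcal T_1c)(t)=E\{c_1(X_B)e^{it^TX_{B'}}\},\quad(\mathcal T_2c)(t)=E(Z_cX_je^{it^TX_{B'}}).$$

Let $\Pi$ be the orthogonal projector onto $\ker\mathcal T_0$.

**Lemma 3.** *Under Assumption 2, $\mathcal T_1\Pi\ne0$ for all large $k$. Whenever $\mathcal T_1\Pi\ne0$,*

$$d_j=\|\mathcal T_2\Pi\|/\|\mathcal T_1\Pi\|.$$

*Proof.* Write $\bar c_l=E\{c_l(X_B)\mid V\}$. Conditional independence gives

$$E(Z_c\mid V)=\bar c_1V_j-\bar c_0,\qquad E(Z_cX_j\mid V)=(\bar c_1V_j-\bar c_0)V_j+d_j\bar c_1.$$

Given $V$, the factor $e^{it^TX_{B'}}$ is independent of $(X_B,X_j)$. Its conditional mean is $e^{it^TV_{B'}}$ times a positive function of $t$. By (6), $\mathcal T_0c=0$ exactly when $\bar c_1V_j=\bar c_0$ almost surely. In that case $\mathcal T_2c=d_j\mathcal T_1c$.

For large $k$, we may take $c_1=\widetilde Q_B$ and $c_0=\widetilde R_{B,j}$ from Assumption 2. This pair lies in $\ker\mathcal T_0$, and (6) shows that $\mathcal T_1c\ne0$. □

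### A.4 The block test

**Lemma 4.** *Suppose Assumption 2 holds and $s<p-q$. If $\Psi_P\equiv0$ for every $P\in\mathcal P_A$, then $D\mathcal L_A\subseteq\mathcal N_0$.*

*Proof.* Fix $P\in\mathcal P_A$, and write

$$\Delta(v,z)=\sum_{\gamma\ne0}\frac{d^\gamma}{\gamma!}\,\partial^\gamma P(v)\,\partial^\gamma H_0(z).$$

We first show that $\Delta$ vanishes identically. The set $N_0=S_0^c$ has at least $q+1$ elements, so it determines $V$. Since $H_0$ depends only on $z_{S_0}$, the quantity $\Delta(V,V+iDt)$ does not depend on $t_{N_0}$. For each fixed $t_{S_0}$, equations (7) and (6) give $\Delta(V,V+iDt)=0$ almost surely.

Apply this to a countable dense set of $t$ and use continuity. For almost every $v$ under the law of $V$, the entire function $\Delta(v,\cdot)$ vanishes on $v+i\mathbb R^p$, and hence everywhere. For each real $z$, the polynomial $\Delta(\cdot,z)$ is therefore a relation in $v_A$ of degree less than $k_A$. By minimality, it is the zero polynomial.

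Put $H_*(x)=H_0(Dx)$. By Taylor's formula, the identity $\Delta\equiv0$ says that

$$P(v+\partial)H_*=P(v)H_*\qquad\text{for every }v\in\mathbb R^p. \tag{10}$$

We next extract first-order equations from (10). Let $J=\{e:\partial_eH_*\equiv0\}$. Gaussian smoothing is injective on functions of polynomial growth, so $J=D^{-1}\mathcal N_0$. Let $\Pi_\perp$ be the orthogonal projector onto $J^\perp$, and let $\mathcal W$ be the span of the polynomials

$$\xi\mapsto P(v+\Pi_\perp\xi),\qquad v\in\mathbb R^p.$$

The operators $\partial$ and $\Pi_\perp\partial$ agree on $H_*$ and on all its derivatives. Thus (10) gives $T(\partial)H_*=T(0)H_*$ for every $T\in\mathcal W$.

The space $\mathcal W$ is finite dimensional and translation invariant, so it is closed under differentiation. If it had a nonconstant member, repeated differentiation would give a member $c+e^T\xi$ with $0\ne e\in J^\perp$. Then $\partial_eH_*\equiv0$, so $e\in J$, a contradiction.

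Every member of $\mathcal W$ is therefore constant. Hence $\nabla P(v)\in J$ for all $v$, and $D\mathcal L_A\subseteq\mathcal N_0$. □

*Proof of Theorem 1.* If $A\cap S_0=\emptyset$, every term in (7) vanishes for $P\in\mathcal P_A$. The converse follows from Lemma 4 and Assumption 3.

Now consider a second model as in the theorem, with active set $S'$. Lemma 3 shows that the two models have the same $D$. By deconvolution, they have the same law of $V$. They therefore share their relations and the functions $\Psi_P$.

By (7) in the second model, every block inside $(S')^c$ passes the test, and so is disjoint from $S_0$. These blocks cover $(S')^c$, which gives $S_0\subseteq S'$.

Choose $B\subseteq(S')^c$ of size $r$. The polynomials $Q=Q_B^2$ and $R=Q_BR_{B,S'}$ satisfy (3) for $S=S'$. Proposition 1 gives the same formula for both responses, so they differ by a constant. □

## B Loading Genericity

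We use two standard facts. A semialgebraic image of $\mathbb R^q$ has Zariski closure of dimension at most $q$ (Bochnak et al., 1998, §2.8). A generically injective polynomial map on an irreducible complex variety is birational onto the closure of its image (Harris, 1992, Lecture 7). The argument for almost-sure injectivity below is related to those used in analog compression (Alberti et al., 2019).

*Proof of Corollary 1.* Let $\nu$ be the law of $\sigma(U)$, and let $\mathcal Z\subseteq\mathbb C^m$ be the Zariski closure of its support. Then $\dim\mathcal Z\le q$. There are finitely many blocks, so it suffices to treat one block $A$. Write $M=\Lambda_A$.

**Existence of a relation.** The image $M\mathcal Z\subset\mathbb C^{q+1}$ has dimension at most $q$, so a nonzero polynomial vanishes on it. Its real or imaginary part is a nonzero relation.

**Determination.** Fix $z\in\mathcal Z$. The set of complex pairs $(M,z')$ with $z'\in\mathcal Z\setminus\{z\}$ and $Mz'=Mz$ has dimension at most

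$$q+(q+1)(m-1)<(q+1)m.$$

Its projection to $M$ lies in a proper subvariety, whose real points are Lebesgue-null.

Let $\mathcal Z_M$ be the set of points of $\mathcal Z$ that share their image under $M$ with no other point of $\mathcal Z$. This set is constructible, jointly in $(M,z)$. By Fubini's theorem, $\nu(\mathcal Z_M)=1$ for almost every real $M$. The map $M$ is injective on the Borel set $\mathcal Z_M$, so it has a Borel inverse there. Thus $V_A$ determines $\sigma(U)$, and hence $V$.

**Rationality.** Fix such an $M$. Since $\mathcal Z_M$ has full measure, it is Zariski dense in $\mathcal Z$. Being constructible, it contains a dense open subset of $\mathcal Z$.

Let $\mathcal Z_1,\mathcal Z_2,\dots$ be the irreducible components, with $\mathcal Z_1$ of largest dimension. The restriction of $M$ to $\mathcal Z_1$ is generically injective, hence birational. Thus there are polynomials with $Q_1(Mz)z=R_1(Mz)$ on $\mathcal Z_1$ and $Q_1\circ M\not\equiv0$ there.

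For $l\ne1$, the set $M\mathcal Z_1$ is not contained in the closure of $M\mathcal Z_l$. Otherwise, irreducibility and maximal dimension would make the two closures equal. A generic point of $\mathcal Z_1$ would then share its image with a different point of $\mathcal Z_l$, contrary to the property of $\mathcal Z_M$.

Hence some polynomial $Q_2$ vanishes on every $M\mathcal Z_l$ with $l\ne1$, but not identically on $M\mathcal Z_1$. Put $Q=Q_1Q_2$ and $R=\Lambda R_1Q_2$. Then $Q(Mz)\Lambda z=R(Mz)$ on all of $\mathcal Z$. The polynomial $Q\circ M$ is not identically zero on $\mathcal Z$, so it is nonzero with positive $\nu$-probability. Taking real or imaginary parts verifies Assumption 2 with $r=q+1$.

If $\sigma(u)=u$, almost every $\Lambda$ has all its $q\times q$ row submatrices invertible. Then $V=\Lambda\Lambda_B^{-1}V_B$ for $|B|=q$, so $r=q$ is allowed.

**No aliasing.** Suppose $A$ meets $S_0$. Then $J_A=\mathbb R^A\cap D^{-1}\mathcal N_0$ is a fixed proper subspace of $\mathbb R^A$. Assumption 3 fails at $A$ exactly when $\mathcal L_A(M)\subseteq J_A$. This is a measurable condition on $M$, since it is semialgebraic for each value of $k_A$.

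A nonzero relation is nonconstant, so $\mathcal L_A(M)\ne\{0\}$. For an orthogonal matrix $O$, we have $\mathcal L_A(OM)=O\mathcal L_A(M)$. If $O$ is Haar distributed, this subspace lies in $J_A$ with probability zero. The standard Gaussian law of $M$ is invariant under $M\mapsto OM$, so Fubini's theorem shows that the failure set is null. This proves (a) and (b).

**Polynomial maps.** In case (c), suppose $0\ne e\in\mathbb R^A$ is orthogonal to $\mathcal L_A$, and take a nonzero $P\in\mathcal P_A$. Since $U$ has a density, $P\circ f_A\equiv0$. By minimality of the degree, $\nabla P(f_A(u))\ne0$ for almost every $u$.

This vector is orthogonal to $e$ and to the columns of the Jacobian $f_A'(u)$. Hence $\det[f_A'(u),e]\equiv0$, so the $q+1$ maximal minors of $f_A'$ are linearly dependent polynomials. Such dependence is an algebraic condition on $M$. It fails for $f_A(u)=(u,\|u\|^2)$, and so holds only on a null set. Outside that set, $\mathcal L_A=\mathbb R^A$, which proves (c). □

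## C Proof of the Main Estimation Theorem

**Lemma 5** (Numerical kernels)**.** *Let $T$ be a linear map from a finite-dimensional Euclidean space to a Hilbert space, and suppose $\|\widehat T-T\|=O_p(n^{-1/2})$. Then the projector onto the numerical kernel of $\widehat T$ is within $O_p(n^{-1/2})$ of the projector onto $\ker T$.*

*Proof.* Put $\delta=\|\widehat T-T\|$. By Weyl's inequality, with probability tending to one the two kernels have equal dimension and all retained singular values are at most $\delta$. This settles the case $T=0$.

Otherwise, let $\sigma_+$ be the least positive singular value of $T$. A unit vector $c$ in the numerical kernel satisfies $\|Tc\|\le2\delta$, so its distance from $\ker T$ is at most $2\delta/\sigma_+$. For subspaces of equal dimension, the largest such distance equals the norm of the difference of their projectors. □

*Proof of Theorem 2.* Write $\rho_n=n^{-\beta/(2\beta+s)}$.

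**Relations and support.** At each fixed degree, the sample versions of $\mathcal T_0,\mathcal T_1,\mathcal T_2$ are averages of square-integrable Hilbert-space variables. Their errors are $O_p(n^{-1/2})$. By Lemmas 3 and 5, Step 1 stops at the least population degree with probability tending to one, and $\widehat D-D=O_p(n^{-1/2})$.

Hermite transforms are polynomials in $(x,D)$, and $w_{P,t}(x)$ is $e^{it^Tx}$ times a polynomial in $(x,t,D)$. Expanding in $D$ shows that, at each fixed degree, the moment matrices and the maps $P\mapsto\Psi_P$ are estimated with error $O_p(n^{-1/2})$. No independence from $\widehat D$ is needed.

Step 2 therefore finds $k_A$ with probability tending to one, and estimates the norm of $P\mapsto\Psi_P$ on $\mathcal P_A$ to within $O_p(n^{-1/2})$. By Theorem 1 and continuity in $t$, that norm is zero exactly when $A\cap S_0=\emptyset$. Such blocks cover $S_0^c$, so $\Pr(\widehat S=S_0)\to1$.

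Now set $S=S_0$. The coefficients of $\sum_lQ_l^2$ and $\sum_lQ_lR_l$ are linear functions of the kernel projector. Their population versions satisfy the first two conditions in (3). By Assumption 2, they satisfy the third at some finite degree. By Lemma 5, Step 4 estimates a fixed pair satisfying (3), with coefficient error $O_p(n^{-1/2})$.

**Smoothing.** Fix a polynomial $\omega$. The functions $\pi_\omega$ and $b_\omega$ are Gaussian smoothings of finite signed measures, so all their derivatives are bounded. By (9), $y_\omega$ is $\beta$-Hölder near $\mathcal C_S$. The bias of $\widehat y_\omega$ is therefore $O(\eta^\beta)$.

Assumption 1 bounds $E\{Y^2\widetilde\omega(X_N)^2\mid V,\epsilon\}$ by a polynomial in $\|V\|$ and $\|\epsilon\|$. A polynomial times $\phi_S$ is bounded. Integrating first over $\epsilon_S$ thus gives

$$E\{Y^2\widetilde\omega(X_N)^2\kappa_\eta(x-X_S)^2\}\le C\eta^{-s}.$$

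The Fourier transform of $\pi_\omega$ is bounded by $Ce^{-t^TD_St/2}$, and its sample version has variance at most $C/n$ at each $t$. Consequently,

$$E\|\widehat y_\omega-y_\omega\|_{L_2(\mathcal C_S)}^2\le C\rho_n^2,\qquad E\|\widehat\pi_\omega-\pi_\omega\|_\infty\le\frac{C(\log n)^s}{\sqrt n}=o(\rho_n). \tag{11}$$

The estimators (5) are linear in the finitely many coefficients of $\widetilde\omega$. Every monomial is itself a Hermite transform, so (11) applies to each monomial. Using estimated coefficients therefore adds only $O_p(n^{-1/2})$ in the same norms.

**Integration.** The function $\pi_Q$ is bounded away from zero on $\mathcal C_S$. Both $y_Q/\pi_Q$ and $F$ are linear in $(y_Q,y_R)$, with coefficients estimated uniformly to within $o_p(\rho_n)$. Hence, in $L_2(\mathcal C_S)$,

$$\|\widehat y_Q/\widehat\pi_Q-y_Q/\pi_Q\|+\|\widehat F-\nabla G\|=O_p(\rho_n).$$

The field $\nabla\widehat G$ is the orthogonal projection of $\widehat F$ onto the closed space of gradients. By Poincaré's inequality,

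$$\|\widehat G-G\|_\circ\le C\|\nabla\widehat G-\nabla G\|\le C\|\widehat F-\nabla G\|.$$

Proposition 1 now gives the rate. When $S_0$ is supplied, only the bound on $\widehat y_\omega$ and the size of $y_\omega$ involve the outcome. They do so only through $L$ and $\beta$, which gives uniformity.

**Linear responses.** Apply (7) at $t=0$ to the relation $P=Q(v_N)v_j-R_j(v_N)$. If $h_0$ is linear, this gives

$$E[Y\{\widetilde Q(X_N)X_j-\widetilde R_j(X_N)\}]=d_j\theta_jEQ(V_N). \tag{12}$$

Every term defining $\widehat\theta$ is root-$n$ consistent, and $EQ(V_N)>0$. □

## D Proofs for Smooth Factor Maps

### D.1 Standard inequalities

Let $|\psi|\le1$ and $\Phi(v)=E\psi(v+\epsilon)$. Cauchy–Schwarz and the norms of the Hermite polynomials give

$$|\partial^\gamma\Phi|\le(\gamma!/d^\gamma)^{1/2}. \tag{13}$$

Moreover, $\gamma!\ge|\gamma|!/p^{|\gamma|}$. On a fixed bounded set, the terms of degree above $k$ in the Taylor series of $\Phi$ at zero therefore have absolute sum at most $C^k/\sqrt{k!}$. The same holds for their first derivatives.

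We use Le Cam's two-point bound: if two single-observation laws are within $1/(2n)$ in total variation and their targets are at distance $\delta$, the minimax expected error is at least $\delta/4$.

We also use three results on cubes of fixed dimension (Timan, 1963). Markov's inequality bounds a partial derivative of a degree-$k$ polynomial on $[-1,1]^j$ by $k^2$ times its supremum. Nikolskii's inequality bounds that supremum by $Ck^C$ times the Lebesgue $L_1$ norm. Jackson's theorem approximates a function in the unit ball of $C^\alpha$ uniformly to within $Ck^{-\alpha}$ by a polynomial of degree $k$.

### D.2 A perturbation that removes low-degree instruments

Let $T_K$ be the Chebyshev polynomial, so that $T_K(\cos\vartheta)=\cos K\vartheta$.

**Lemma 6.** *In the setting of Section 5.1, let $f^0$ be a polynomial map of degree at most $m$, with $m\ge1$. For $k\ge2$ and $0<\tau\le1$, put $K=2mk+1$ and $f(u)=f^0(u)+\tau T_K(u_1)e_1$. There is a function $\chi$ with $|\chi|\le k^C/\tau$ such that*

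$$E\{\chi(U)P(V)\}=E\{\partial_1P(V)\}$$

*for every polynomial $P$ of degree at most $k$. The constant $C$ does not depend on $k$ or $\tau$.*

*Proof.* Put $\Gamma(u,w)=P(f^0(u)+\tau we_1)$. Let $\mathsf a$ be the law of $\cos\Theta$ for $\Theta$ uniform on $[0,2\pi]$. Its density is bounded below on $[-1,1]$.

The polynomial $\Gamma^2$ has degree less than $K$ in $u_1$. A function of $\cos K\Theta$ is uncorrelated with every trigonometric polynomial of degree less than $K$, and $\cos K\Theta$ also has law $\mathsf a$. Expanding in powers of $w$ therefore gives

$$\int\Gamma(u,w)^2\,d\mathsf a^{\otimes(q+1)}=\int\Gamma(u,T_K(u_1))^2\,d\mathsf a^{\otimes q}\le\|P\circ f\|_\infty^2.$$

The polynomial $P\circ f$ has degree at most $kK$, and the density of $U$ is bounded below. Markov's and Nikolskii's inequalities now give

$$\tau|E\partial_1P(V)|\le\|\partial_w\Gamma\|_\infty\le k^2\|\Gamma\|_\infty\le k^{C'}\|P\circ f\|_\infty\le k^CE|P(V)|.$$

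Thus $P\circ f\mapsto E\partial_1P(V)$ is a well-defined functional of norm at most $k^C/\tau$ on a subspace of $L_1(P_U)$. The Hahn–Banach theorem extends it, and the extension is represented by a bounded $\chi$. □

### D.3 Proof of Theorem 3

In both spaces $\mathcal F$, polynomial maps are dense and the norm dominates the supremum norm. Also $\|T_K(u_1)e_1\|_{\mathcal F}\le C_0^K$ for some $C_0\ge1$, by the recurrence $T_{K+1}=2u_1T_K-T_{K-1}$.

**Part (a).** Apply Corollary 1 with monomial features. Almost every polynomial map of each degree satisfies Assumption 2, so such maps are dense. For each of them, choose $Q,R$ satisfying (3) with $S=\{1\}$. Equation (12) gives an unbiased sample mean for $\theta$ with uniformly bounded variance per observation.

**Identification in (b).** Put $N=\{2,\dots,p\}$, and let

$$\iota(f)=\inf_RE|f_1(U)-R(f_N(U))|,$$

where the infimum is over polynomials. As an infimum of continuous functions, $\iota$ is upper semicontinuous. It vanishes on the dense set from part (a), because there $V_N$ determines $V_1$ and polynomials are dense in $L_1$ of a compactly supported measure. Hence $\{\iota=0\}$ is residual.

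For such an $f$, take $Q=1$ and a minimizing sequence $R$ in Lemma 2. Since $g$ is bounded, the right side of (8) tends to zero. The observed law therefore determines $\nabla G$, and with it $\theta$.

**The lower bound.** Fix a polynomial map $f^0$. For large $k$, apply Lemma 6 with $\tau=C_0^{-K}/k$, so that $\|f-f^0\|_{\mathcal F}\le1/k$. Choose $\delta=\tau k^{-C_1}$, with $C_1$ large enough that

$$g_*(U)=\delta\{f_1(U)+d_1\chi(U)\}$$

and $\delta\chi(U)$ are both bounded by one. Then $e^{-Ck}\le\delta\le1/k$.

For $|\psi|\le1$ and $\Phi(v)=E\psi(v+\epsilon)$, differentiating the Gaussian density gives $E\{X_1\psi(X)\mid V\}=V_1\Phi(V)+d_1\partial_1\Phi(V)$. Hence

$$E[\{g_*(U)-\delta X_1\}\psi(X)]=\delta d_1E\{\chi(U)\Phi(V)-\partial_1\Phi(V)\}.$$

By Lemma 6, the degree-$k$ Taylor polynomial of $\Phi$ contributes zero. Bounding the remainder by (13) and taking the supremum over $\psi$ gives

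$$E\big|E\{g_*(U)\mid X\}-\delta X_1\big|\le C^k/\sqrt{k!}. \tag{14}$$

Now replace $f$ by any map within $1/k!$ of it in $\mathcal F$, keeping $g_*$ fixed. The first two derivatives of $\Phi$ are bounded, so the left side of (14) changes by at most $C/k!$. Thus (14) holds on an open ball around $f$.

For any map in this ball, define two outcome models given $(U,\epsilon)$. In the first, $\theta=0$ and $Y\in\{-1,1\}$ has mean $g_*(U)$. In the second, $\theta=\delta$, and $Y\in\{-1,1\}$ has mean $\delta X_1$ when $|\delta X_1|\le1$, while $Y=\delta X_1$ otherwise. Both satisfy Assumption 1 with $|u_0|\le2$. Their total variation distance is at most

$$C^k/\sqrt{k!}+\Pr(|X_1|>k)\le C^k/\sqrt{k!}+e^{-ck^2}.$$

For $n_k=\lfloor k^{k/3}\rfloor$, this is $o(1/n_k)$. Le Cam's bound gives $\mathcal R_{n_k}\ge e^{-Ck}/4=n_k^{-o(1)}$ throughout the ball.

These balls approach the arbitrary polynomial map $f^0$ as $k\to\infty$. For every integer $l\ge1$, the set

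$$\{f:\mathcal R_n(f)\ge n^{-1/l}\text{ for some }n\ge l\}$$

therefore contains a dense open set. Intersecting these sets with $\{\iota=0\}$ proves the rate claim.

**Absence of instruments.** If $w$ had the stated properties, $\mathbb P_n(wY)/E(wX_1)$ would be unbiased for $\theta$. By Hölder's inequality, $wY$ is bounded in $L_{3/2}$ uniformly over the model. For independent centered variables, $E|\sum_i\xi_i|^{3/2}\le2\sum_iE|\xi_i|^{3/2}$ (von Bahr & Esseen, 1965). This would give $\mathcal R_n(f)=O(n^{-1/3})$, a contradiction. □

### D.4 Proof of Theorem 4

**Lower bound.** Assume $1\in S$. Let $\Theta$ be uniform on $[0,2\pi]$, and put

$$K=\lceil3\log n/\log\log n\rceil,\qquad W=\cos K\Theta,\qquad\tau=cK^{-\alpha}.$$

Take $V_N=(\cos\Theta,\sin\Theta,0,\dots,0)$ and $V_S=\tau We_1$. To define $\varphi$, use polar coordinates in the first two coordinates of $v_N$. Multiply $\tau\cos K\vartheta$ by a fixed smooth radial function that vanishes near zero and equals one on the unit circle. The result has $C^\alpha$ norm at most $C\tau K^\alpha\le1$ for small $c$.

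Let $h_1(x)=E(W/2\mid X_1=x_1)$. Its $l$th derivative is $(\tau/d_1)^l/2$ times the conditional cumulant of $W$ of order $l+1$. Since $|W|\le1$, we have $\|h_1\|_{C^\beta}\le1$ for large $n$. Also $\operatorname{Var}(W\mid X_1=x_1)\to1/2$ uniformly on bounded sets. Hence $h_1'\ge c\tau$ on $\mathcal C$, and $\|h_1\|_\circ\ge c\tau$.

Compare two models with $Y\in\{-1,1\}$. In the first, $h_0=0$ and $E(Y\mid\Theta,\epsilon)=W/2$. In the second, $h_0=h_1$ and $E(Y\mid\Theta,\epsilon)=h_1(X)$. Both belong to $\mathcal M_\alpha$. Their total variation distance is half the supremum over $|\psi|\le1$ of $E\Phi(W,V_N)$, where

$$\Phi(w,v_N)=E\big[\{w/2-h_1(\tau w+\epsilon_1)\}\,\psi(\tau we_1+\epsilon_S,\ v_N+\epsilon_N)\big].$$

Expand $\Phi(w,v_N)=\sum_\gamma c_\gamma(w)v_N^\gamma$. By the definition of $h_1$, $E\Phi(W,v_N)=0$ for each fixed $v_N$. Thus $Ec_\gamma(W)=0$ for all $\gamma$.

If $|\gamma|<K$, then $V_N^\gamma$ is a trigonometric polynomial of degree less than $K$, so $E\{c_\gamma(W)V_N^\gamma\}=0$. By (13), the other terms sum to at most

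$$C^K/\sqrt{(K-1)!}=n^{-3/2+o(1)}.$$

Le Cam's bound gives risk at least $cK^{-\alpha}$.

**Upper bound.** Split the sample in half, and put $k=\lfloor c_*\log n/\log\log n\rfloor$ for a small constant $c_*>0$. Let $\mathcal B_k$ be the set of polynomial maps $R:\mathbb R^N\to\mathbb R^S$ of degree at most $k$ whose coordinates are bounded by two on $[-1,1]^N$. Expansion in Chebyshev polynomials shows that their monomial coefficients are bounded by $C^k$.

Lemma 1 with $h=\widetilde P$ and $t=0$ gives

$$E\{\widetilde P(X)^2\mid V=v\}=\sum_\gamma\frac{d^\gamma}{\gamma!}\{\partial^\gamma P(v)\}^2.$$

For a monomial of degree $l$ and $v\in[-1,1]^p$, this is at most $C^ll!$.

On the first half of the sample, estimate $\ell(R)=E\|R(V_N)-V_S\|^2$ by the sample mean of its Hermite transform. Let $\widehat R$ minimize this estimate over $\mathcal B_k$. The expected estimation error, uniformly over $\mathcal B_k$, is at most

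$$C^k\sqrt{(2k)!/n}\le n^{c_*-1/2+o(1)}.$$

Jackson's theorem applied to $\varphi$ then gives $E\ell(\widehat R)\le Ck^{-2\alpha}$ for $c_*<1/2$.

On the second half, apply the estimator of Section 4.2 with $Q=1$ and $R=\widehat R$. On $\mathcal C_S$, the density $\pi_1$ has known positive lower and upper bounds, and $\pi_R$ has a known absolute bound. Clip their estimates to these ranges.

Conditionally on $\widehat R$, the proof of (11) applies uniformly over $\mathcal M_\alpha$, with errors multiplied by at most $C^k\sqrt{k!}\le n^{c_*/2+o(1)}$. For small $c_*$, these errors are $O(n^{-c})$.

Since $|g|\le2$, equation (8) bounds $\|F-\nabla G\|$ on $\mathcal C_S$ by $C\ell(\widehat R)^{1/2}$. The integration step of Appendix C therefore gives

$$E\|\widehat h-h_0\|_\circ\le C(k^{-\alpha}+n^{-c}),$$

which matches the lower bound. □
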